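# Sharp Dominance Margins for Probability Elicitation under Unknown Risk Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal pays an agent for his probability of an event, using random payoffs in $[0,1]$. Lambert (2011) characterized the schemes under which the truthful report stochastically dominates every other report, at first or second order. I determine how large the margin of dominance can be, uniformly over beliefs, as a function of the size $\delta$ of the misreport. Lottery tickets and their mixtures guarantee at best $\delta^2$. At first order, where the margin is the largest gap in a tail probability, the optimal rate is $\delta^{3/2}$. At second order the margin is the largest gap in an expected capped payoff. There, for positive nondecreasing $\theta$, the rate $\delta^{5/3}\theta(\delta)$ is attainable if and only if $\int_0^1\theta(\delta)^6\,d\delta/\delta<\infty$. No fixed expected utility maximizer can be given uniformly better than quadratic incentives, but each attainable rate is realized by a single, suitably constructed, nonexpected utility preference.

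## 1 Introduction

Consider a principal who wants an agent's probability of an event and does not know his attitude toward risk. The usual solution is a lottery ticket whose chance of winning is a proper scoring rule (Allen, 1987; Karni, 2009; Hossain and Okui, 2013). Honesty is then optimal, but the optimum is flat. Under the quadratic rule, an error of size $\delta$ lowers the chance of winning by only $\delta^2$. Flat incentives are an old concern in experimental economics (Harrison, 1989), and no other bounded scoring rule improves the exponent uniformly.

Lambert (2011) shows that many more schemes are available. A scheme is truthful for all agents who prefer more money exactly when the probability of earning more than $x$ is a proper scoring rule for every cutoff $x$. A parallel statement holds for risk-averse agents. In both cases incentives are strict when each misreport lowers the expected score at some cutoff. This paper asks how large that strict inequality can be made when payoffs lie in $[0,1]$.

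The cutoff may depend on the belief and the misreport, so different cutoffs can penalize different errors. I call the largest penalty across cutoffs the *margin*. The cutoffs cannot be designed independently, because together they must form a probability distribution. I find the exact rates that this constraint allows.

For first order dominance the optimal rate is $\delta^{3/2}$, and a scheme built from a space-filling curve attains it. For second order dominance the critical exponent is $5/3$, but it is not attained. An integral test decides which nearby rates are feasible. In particular,
$$
\frac{\delta^{5/3}}{(\log (e/\delta))^{\gamma}}\quad\text{is attainable if and only if}\quad \gamma>\frac16 .
$$

These rates also separate the classes of schemes. Mixtures of lottery tickets have at best quadratic margins of both orders. Schemes that are truthful for all first order monotone preferences have at best a quadratic second order margin. The margin is a supremum over utility functions, and the loss of any fixed expected utility maximizer remains subject to the quadratic bound. I show that this bound does not extend to the nonexpected utility preferences that Lambert's framework allows.

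Bao and Takatsu (2025) establish the quadratic bound for a broad class of proper losses. Zhang et al. (2025) study truthfulness in the sense of first order dominance in peer prediction. Liu and Saona (2026) optimize incentives to acquire information for an agent with known constant risk aversion. To my knowledge, the optimal margin of stochastic dominance has not been determined before at either order.

The second order problem concerns families of noncrossing curves with controlled curvature. Such families also appear in Naor and Young's (2022) work on the Heisenberg group. Their sharp fourth-power inequality and multiscale examples suggested both the integral test and the use of bumps at every scale. Lemma 3 below adapts Dafermos's (2006) idea of integrating Burgers' equation over a strip along a characteristic. The proofs here use neither paper's results.

Section 2 gives the model. Section 3 determines the attainable margins. Section 4 treats common schemes and fixed preferences. The Appendix contains the proofs.

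## 2 Setup

The event is $E$, and the state is $\omega\in\{E,E^c\}$. All payoffs lie in $[0,1]$.

### 2.1 Proper Scoring Rules

A bounded scoring rule $S(q,\omega)$ is *proper* if, for each belief $p\in[0,1]$, the expected score $pS(q,E)+(1-p)S(q,E^c)$ is maximized at $q=p$. Let $\bar S(p)$ be the maximum and $L(p,q)$ the loss from reporting $q$. By the representation of Savage (1971), $U(q)=S(q,E)-S(q,E^c)$ is nondecreasing, and
$$
\bar S(p)-\bar S(q)=\int_q^p U(t)\,dt,\qquad L(p,q)=\int_q^p\big(U(t)-U(q)\big)\,dt. \tag{1}
$$

Hence $L(p,q)+L(q,p)=(q-p)(U(q)-U(p))$. If $S$ takes values in $[0,1]$, the $2n$ losses between adjacent multiples of $1/n$ sum to at most $2/n$. This gives the quadratic bound: for every $n$,
$$
L(p,q)\le n^{-2}\quad\text{for some } p,q \text{ with } |p-q|=1/n. \tag{2}
$$

### 2.2 Preferences and Compensation Structures

A *compensation structure* $\Phi$ specifies a distribution function $F(\cdot\mid q,\omega)$ of payoffs for each report and state. An agent who believes $p$ and reports $q$ faces the lottery
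$$G_{p,q}=pF(\cdot\mid q,E)+(1-p)F(\cdot\mid q,E^c).$$
For a payoff $X$ with distribution $G$ and a cutoff $x\in[0,1]$, put
$$
A^1_x(G)=\Pr(X>x),\qquad A^2_x(G)=\mathbb E\min(X,x)=x-\int_0^xG.
$$

A functional $V$ on lotteries is *monotone of order $k$* if $V(G)>V(G')$ whenever $G\ne G'$ and $A_x^k(G)\ge A_x^k(G')$ for all $x$. Order 1 expresses a preference for more money, and order 2 adds risk aversion. The structure is *incentive compatible of order $k$* if $V(G_{p,p})\ge V(G_{p,q})$ for all such $V$ and all $p,q$.

Theorems 1 and 2 of Lambert (2011) state that this holds if and only if
$$S^k_x(q,\omega)=A^k_x\big(F(\cdot\mid q,\omega)\big)$$
is a proper scoring rule for every $x$. His second order score differs from this one by the constant $x$.

### 2.3 Margins

For a structure that is incentive compatible of order $k$, define
$$
L^k_x(p,q)=A_x^k(G_{p,p})-A_x^k(G_{p,q}),\qquad \Delta_k(p,q)=\sup_{x\in[0,1]}L^k_x(p,q).
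$$
Lambert's conditions for strict incentives say precisely that $\Delta_k(p,q)>0$ whenever $p\neq q$.

The margin $\Delta_1$ is the Kolmogorov distance between the two lotteries. It is also the supremum of the expected utility loss over nondecreasing utilities with values in $[0,1]$. The margin $\Delta_2$ is the same supremum over nondecreasing concave utilities with slope at most one.

## 3 Attainable Margins

**Theorem 1.**

1. *If $\Phi$ is incentive compatible of order 1, then for every integer $n\ge2$ there are $p,q$ with $|p-q|=1/n$ and $\Delta_1(p,q)\le 3n^{-3/2}$.*
2. *Some structure that is incentive compatible of order 1 satisfies $\Delta_1(p,q)\ge\frac1{16}|p-q|^{3/2}$ for all $p,q\in[0,1]$.*

The upper bound comes from packing a square. At any cutoff, a change of report moves the two state-contingent scores across a rectangle in the unit square. Disjoint intervals of reports give disjoint rectangles, even at different cutoffs. The construction fills a square efficiently at all scales, in the order used by Lebesgue's space-filling curve (see Sagan, 1994).

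The next theorem is the main result.

**Theorem 2.** *Let $\theta:(0,1]\to(0,\infty)$ be nondecreasing. There exist a constant $c>0$ and a structure, incentive compatible of order 2, such that*
$$
\Delta_2(p,q)\ge c\,|p-q|^{5/3}\,\theta(|p-q|)\qquad\text{for all }p\ne q \tag{3}
$$
*if and only if*
$$
\int_0^1\theta(\delta)^6\,\frac{d\delta}{\delta}<\infty. \tag{4}
$$

Thus every exponent above $5/3$ is attainable and $5/3$ itself is not. Taking $\theta(\delta)=(\log(e/\delta))^{-\gamma}$ gives the threshold $\gamma=1/6$.

For intuition, consider the curve $x\mapsto S_x^2(t,E)-S_x^2(t,E^c)$. It rises with the report $t$, and its curvature is limited by the payoff distributions. Over a typical interval of $\delta$ in the report, it sweeps an area of order at most $\delta$. A bump with that area and curvature $a$ has height of order $a^{1/3}\delta^{2/3}$, which yields a margin of order $a^{1/3}\delta^{5/3}$. The curvatures spent at different scales combine like orthogonal increments, so their squares must be summable. With $a=\theta^3$, this is condition (4).

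## 4 Implications for Common Methods and Preferences

### 4.1 Lottery Tickets and Finitely Many Payoffs

A *lottery ticket* pays the larger of two fixed amounts with a probability given by a proper scoring rule, and otherwise pays the smaller. A *mixture of tickets* draws the amounts and the rule at random, independently of the report and the state.

**Theorem 3.** *Let $\Phi$ be incentive compatible of order $k\in\{1,2\}$, and let $n\ge2$. In each case below, the bound holds for some $p,q$ with $|p-q|=1/n$.*

1. *If $\Phi$ is a mixture of tickets, then $\Delta_k(p,q)\le n^{-2}$.*
2. *If $\Phi$ is incentive compatible of order 1, then $\Delta_2(p,q)\le n^{-2}$.*
3. *If $\Phi$ uses at most $K$ payoffs in total, then $\Delta_k(p,q)\le(K-1)n^{-2}$.*

*Moreover, for every $K\ge2$, some structure with at most $K$ payoffs is incentive compatible of order 1 and satisfies*
$$\Delta_1(p,q)\ge\tfrac1{96}\min\{K|p-q|^2,\ |p-q|^{3/2}\}\qquad\text{for all }p,q.$$

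With Theorem 1, this shows that the optimal first order rate with $K$ payoffs is $\min\{K\delta^2,\delta^{3/2}\}$. These results concern rates, and the constants are not optimized. The guarantee in Theorem 1 exceeds that of the quadratic ticket only for $\delta<1/256$.

### 4.2 A Fixed Preference

Call $V$ *normalized of order $k$* if
$$|V(G)-V(G')|\le\sup_x|A_x^k(G)-A_x^k(G')|.$$
Under a structure that is incentive compatible of order $k$, such an agent loses at most $\Delta_k(p,q)$ by misreporting. If he also maximizes expected utility and is monotone of order $k$, his utility from each report and state is itself a proper scoring rule, so (2) applies. Outside expected utility, one preference can feel the whole margin, up to a constant.

**Theorem 4.** *Let $\Phi$ be incentive compatible of order $k\in\{1,2\}$, with margin $\Delta_k$. Let $\Psi$ run $\Phi$ with probability $1/3$ and otherwise pay $\mathbf 1\{\omega=E\}$. Then $\Psi$ is incentive compatible of order $k$, and there is a single $V$, monotone and normalized of order $k$, such that*
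$$V(G^\Psi_{p,p})-V(G^\Psi_{p,q})\ge\tfrac1{36}\Delta_k(p,q)\qquad\text{for all }p,q.$$

The preference is tailored to the structure. The theorem shows that the rates of Section 3 are also the steepest incentives that any fixed normalized preference in the two classes can face.

## Appendix

### Proof of Theorem 1

The constructions at both orders use the following lemma.

**Lemma 1.** *Let $U:[0,1]^2\to\mathbb R$ be nondecreasing in its second argument $t$, with $U(0,t)=0$. Put $W=U$ if $k=1$ and $W=U_x$ if $k=2$. Suppose that each $W(\cdot,t)$ exists, is $\frac12$-Lipschitz, and vanishes at $0$ and $1$. Then*
$$
F(x\mid q,\omega)=x-\big(\mathbf 1\{\omega=E\}-q\big)W(x,q)-\int_0^qW(x,t)\,dt
$$
*defines a structure that is incentive compatible of order $k$, and*
$$
L^k_x(p,q)\ge\frac{|p-q|}{2}\,\Big|U\Big(x,\frac{p+q}2\Big)-U(x,q)\Big|. \tag{5}
$$

*Proof.* The function $W(x,\cdot)$ is bounded and measurable, since it is monotone or a limit of differences of monotone functions. The terms subtracted from $x$ vanish at $0$ and $1$ and are together $1$-Lipschitz. So $F$ is a continuous distribution function on $[0,1]$. Direct calculation gives
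$$G_{p,q}(x)-G_{p,p}(x)=\int_q^p\big(W(x,t)-W(x,q)\big)\,dt.$$
At either order, therefore, $L_x^k(p,q)=\int_q^p(U(x,t)-U(x,q))\,dt\ge0$. Keeping the half of the range nearest $p$ gives (5). ∎

**Part 1.** Write $S_x=S_x^1$. For $p<q$, put
$$a=S_x(q,E)-S_x(p,E),\qquad b=S_x(p,E^c)-S_x(q,E^c).$$
The two losses are $L=L^1_x(p,q)=(1-p)b-pa$ and $L'=L^1_x(q,p)=qa-(1-q)b$. Solving gives
$$(q-p)a=(1-q)L+(1-p)L',\qquad (q-p)b=qL+pL'.$$
Hence $a,b\ge0$, and the open rectangle
$$R(x,p,q)=\big(S_x(p,E),S_x(q,E)\big)\times\big(S_x(q,E^c),S_x(p,E^c)\big)\subset[0,1]^2$$
has area at least $q(1-q)L^2/(q-p)^2$.

Let $p<q\le p'<q'$. If $x'\le x$, then $S_{x'}(p',E)\ge S_x(q,E)$. If $x'\ge x$, then $S_{x'}(p',E^c)\le S_x(q,E^c)$. In both cases $R(x,p,q)$ and $R(x',p',q')$ are disjoint.

Take $p_i=i/n$ and optimize the cutoff separately on each interval. This gives
$$n^2\sum_{i=1}^{n-1}p_i(1-p_i)\,\Delta_1(p_{i-1},p_i)^2\le1.$$
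Since $\sum_i p_i(1-p_i)=(n^2-1)/(6n)\ge n/8$, some margin is at most $\sqrt8\,n^{-3/2}$.

**Part 2.** Suppose a function has slope $-\frac12$ on the left half of an interval $J$ and slope $+\frac12$ on the right half. A *flip* on $J$ exchanges these slopes and keeps the values outside $J$. It weakly raises the function, and raises it by $|J|/2$ at the midpoint.

A flip is the composition of four flips on intervals half as long. In terms of the signs of the slopes on the quarters of $J$, they are
$$
{-}{-}{+}{+}\ \to\ {-}{+}{-}{+}\ \to\ {+}{-}{-}{+}\ \to\ {+}{-}{+}{-}\ \to\ {+}{+}{-}{-}.
$$
Start from $U(x,0)=-\frac12\min(x,1-x)$ and the flip on $[0,1]$. Subdividing $j$ times gives a sequence of $4^j$ flips on intervals of length $2^{-j}$. Let $U(\cdot,i4^{-j})$ be the result of the first $i$ of them. This is consistent across $j$. For other $t$, take the pointwise supremum of the functions already defined at earlier arguments. Lemma 1 applies with $k=1$.

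Let $\delta=|p-q|>0$ and choose $j$ with $\delta/16<4^{-j}\le\delta/4$. The interval between $q$ and $(p+q)/2$ contains some $[i4^{-j},(i+1)4^{-j}]$. At the midpoint of the corresponding flip, $U$ rises by $2^{-j-1}>\sqrt\delta/8$. By (5), $\Delta_1(p,q)\ge\delta^{3/2}/16$. ∎

### Proof of Theorem 2: Necessity

Two lemmas are needed. Let $\mu_t$ and $\nu_t$ be the payoff measures after report $t$ in states $E$ and $E^c$, and put $H_t=t\mu_t+(1-t)\nu_t$.

**Lemma 2.** *If $\Phi$ is incentive compatible of order 2, then $\mu_t+\nu_t\le11H_{1/2}$ for all $t\in[\frac14,\frac34]$.*

*Proof.* Any nonnegative $\varphi\in C^2[0,1]$ can be written as
$$\varphi(y)=\varphi(0)+\varphi'(1)\min(y,1)-\int_0^1\varphi''(x)\min(y,x)\,dx.$$
Put $g(t)=\int\varphi\,dH_t$. Applying (1) to each $S_x^2$ and using Fubini's theorem gives
$$g(p)-g(q)=\int_q^p\!\int\varphi\,d(\mu_t-\nu_t)\,dt.$$
On $[\frac14,\frac34]$ we have $\mu_t+\nu_t\le4H_t$, so $|g'|\le4g$ almost everywhere. Gronwall's inequality gives $g(t)\le e\,g(\frac12)$. As $\varphi$ is arbitrary, $H_t\le eH_{1/2}$. Finally, $4e<11$. ∎

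For $\eta,r>0$, define $w_\eta(r)=\sqrt{r\eta}/(r+\eta)$. Then
$$
w_\eta(r)\le\min\big\{\sqrt{r/\eta},\sqrt{\eta/r}\big\},\qquad \Big|\frac{rw_\eta'(r)}{w_\eta(r)}\Big|\le\frac12. \tag{6}
$$

**Lemma 3.** *Let $J$ and $I=[t_0,t_1]$ be compact intervals. Let $U$ on $J\times I$ be a piecewise linear interpolation in $t$ of finitely many smooth functions of $x$. Suppose $U_t>0$ on each piece and $U_x=0$ at both ends of $J$. Put*
$$h(x)=U(x,t_1)-U(x,t_0),\qquad \xi(x,t)=\frac{U(x,t)-U(x,t_0)}{h(x)}.$$
*Then, for every $\eta>0$,*
$$
\int_J w_\eta(h)\int_I\big(\tfrac12-\xi\big)U_{xx}U_t\,dt\,dx\ \ge\ \frac1{32}\int_Jw_\eta(h)\,h'^2\,dx.
$$

*Proof.* Define
$$m(x)=\int_I(\tfrac12-\xi)\xi_x\xi_t\,dt,\qquad v(x)=\int_I\xi_x^2\xi_t\,dt.$$
As $\xi$ increases from $0$ to $1$ in $t$, the Cauchy–Schwarz inequality gives $v\ge12m^2$. Since $\xi_x=0$ at $t_0$ and $t_1$, integration by parts gives $\int_I(\frac12-\xi)\xi_x\xi_{xt}\,dt=v/2$. Differentiating $m$ then yields
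$$\int_I(\tfrac12-\xi)\xi_{xx}\xi_t\,dt=m'+v/2.$$

We have $U_t=h\xi_t$ and $U_{xx}=U_{xx}(x,t_0)+h''\xi+2h'\xi_x+h\xi_{xx}$. Also $\int_0^1(\frac12-\xi)\,d\xi=0$ and $\int_0^1(\frac12-\xi)\xi\,d\xi=-\frac1{12}$. Therefore
$$\int_I(\tfrac12-\xi)U_{xx}U_t\,dt=-\frac{hh''}{12}+(h^2m)'+\frac{h^2v}2.$$

Multiply by $w_\eta(h)$ and integrate by parts in $x$. There are no boundary terms, because $h'=m=0$ at the ends of $J$. With $\gamma=hw_\eta'(h)/w_\eta(h)$, the result is at least
$$
\int_Jw_\eta(h)\Big[\frac{1+\gamma}{12}h'^2-\gamma h'\,hm+6(hm)^2\Big]dx
\ \ge\ \int_Jw_\eta(h)\Big[\frac{1+\gamma}{12}-\frac{\gamma^2}{24}\Big]h'^2\,dx.
$$
By (6), the last bracket is at least $1/32$. ∎

Now assume (3). The plan is to bound the left side of Lemma 3, summed over the intervals of a partition, from below at each scale and from above across scales.

**Step 1: Smoothing.** For real $x$, put
$$U(x,t)=\int\min(y,x)\,d(\mu_t-\nu_t)(y).$$
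This function is nondecreasing in $t$, bounded by $1$ in absolute value, and $1$-Lipschitz in $x$. It is zero for $x\le0$ and constant in $x$ for $x\ge1$. In the sense of distributions, $U_{xx}=\nu_t-\mu_t$.

For $\ell\ge0$, let $\mathcal I_\ell$ be the partition of $[\frac14,\frac34]$ into $2^\ell$ intervals of length $\delta_\ell=2^{-\ell-1}$. Put $\eta_\ell=c\,\delta_\ell^{2/3}\theta(\delta_\ell)$. By (1) and (3), the increment of $U$ over each $I\in\mathcal I_\ell$ is at least $\eta_\ell$ at some $x\in[0,1]$. Since $\theta$ is nondecreasing,
$$\eta_j/\eta_\ell\le2^{-2(j-\ell)/3}\qquad(j\ge\ell). \tag{7}$$

Fix $N$ and $0<\varepsilon\le\min\{\frac12,\eta_N/6\}$. Convolve $U$ in $x$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Interpolate linearly in $t$ between the endpoints of $\mathcal I_N$, and add $\varepsilon t$. Call the result $U$ again.

Lemma 3 applies on $J=[-1,2]$ to every $I\in\mathcal I_\ell$ with $\ell\le N$. Write $h_I,\xi_I$ for the associated functions. By Lemma 2, $|U_{xx}(x,t)|\le\rho(x)$ for some function $\rho$ with $\int\rho=11$. Moreover,
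$$
\sum_{I\in\mathcal I_\ell}h_I(x)\le3,\qquad h_I(-1)\le\frac{\eta_\ell}3,\qquad\max_Jh_I\ge\frac{2\eta_\ell}3. \tag{8}
$$
For $t\in I\in\mathcal I_\ell$, define $\psi_\ell(x,t)=w_{\eta_\ell}(h_I(x))\,(\frac12-\xi_I(x,t))$, and set
$$T_\ell=\int_J\int_{1/4}^{3/4}\psi_\ell\,U_{xx}\,U_t\,dt\,dx.$$

**Step 2: Each $T_\ell$ is large.** Fix $I\in\mathcal I_\ell$ and write $h=h_I$, $\eta=\eta_\ell$. By the Cauchy–Schwarz inequality and (8),
$$
\int_Jw_\eta(h)h'^2\cdot\int_Jh\ \ge\ \Big(\int_{\eta/3}^{2\eta/3}\sqrt{r\,w_\eta(r)}\,dr\Big)^2=c_0\eta^3,
$$
where $c_0>0$ is absolute. The $2^\ell$ areas $\int_Jh_I$ sum to at most $9$, so their reciprocals sum to at least $4^\ell/9$. Lemma 3 gives
$$T_\ell\ge\frac{c_0}{288}\,4^\ell\eta_\ell^3=c_1\theta(\delta_\ell)^3, \tag{9}$$
with $c_1>0$ independent of $\ell$ and $N$.

**Step 3: The $T_\ell$ are square summable.** Fix $x$ and use the inner product of the measure $U_t\,dt$ on $[\frac14,\frac34]$. Its total mass is at most $3$.

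Let $\ell\le j\le N$, and let $I'\in\mathcal I_j$ lie in $I\in\mathcal I_\ell$. On $I'$, the function $\xi_I$ equals $(h_{I'}/h_I)\xi_{I'}$ plus a constant. Hence
$$\int_{I'}(\tfrac12-\xi_I)(\tfrac12-\xi_{I'})U_t\,dt=\frac{h_{I'}}{h_I}\cdot\frac{h_{I'}}{12}.$$
By (6), (7) and $h_{I'}\le h_I$,
$$
w_{\eta_\ell}(h_I)\,w_{\eta_j}(h_{I'})\,\frac{h_{I'}}{h_I}\le\sqrt{\frac{\eta_j}{\eta_\ell}}\sqrt{\frac{h_{I'}}{h_I}}\le2^{-(j-\ell)/3}.
$$
Summing over $I'$ gives $0\le\langle\psi_\ell,\psi_j\rangle\le\frac14\,2^{-|j-\ell|/3}$.

The Gram matrix of the $\psi_\ell$ is symmetric and has row sums bounded by an absolute constant $C$. Its operator norm is therefore at most $C$, and
$$\sum_{\ell\le N}\langle\psi_\ell,U_{xx}\rangle^2\le C\,\|U_{xx}\|^2\le3C\rho(x)^2.$$
Integrating in $x$ with Minkowski's inequality gives $(\sum_{\ell\le N}T_\ell^2)^{1/2}\le11\sqrt{3C}$. As $N$ is arbitrary, (9) implies $\sum_\ell\theta(\delta_\ell)^6<\infty$. For monotone $\theta$, this is (4). ∎

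### Proof of Theorem 2: Sufficiency

Assume (4). We split a bump repeatedly into smaller bumps and add them one at a time. Reports are assigned only to the parts of this process in which the curvature stays bounded.

**Step 1: Amplitudes.** The sequence $b_\ell=\theta(\min\{1,64^{2-\ell}\})^3$ is nonincreasing and square summable. Put $a_0=b_0$. Set $a_{\ell+1}=a_\ell/2$ if this is at least $b_{\ell+1}$, and $a_{\ell+1}=a_\ell$ otherwise. Then $a_\ell\ge b_\ell$ and $a_{\ell+1}^2\le a_\ell^2/4+4b_{\ell+1}^2$. Hence $\sum a_\ell^2<\infty$.

**Step 2: A tree of bumps.** Let $B$ be the quadratic B-spline. This is the $C^1$ function supported on $[0,3]$ whose second derivative is $1,-2,1$ on the three unit intervals. It is nonnegative, with maximum $3/4$. It satisfies the standard refinement identity
$$
B(x)=\frac1{16}\sum_{j=0}^9n_jB(4x-j),\qquad(n_j)=(1,3,6,10,12,12,10,6,3,1), \tag{10}
$$
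as one checks by differentiating twice.

A *cell* of level $\ell$ is an interval $(i4^{-\ell},(i+1)4^{-\ell})$. A *bump* of level $\ell$ is a function $a_\ell16^{-\ell}B(4^\ell x-i)$, with $i$ an integer. It occupies three cells.

By (10), each bump of level $\ell$ is a sum of $64a_\ell/a_{\ell+1}$ bumps of level $\ell+1$, counted with multiplicity. Call these its children, and order them arbitrarily. Exactly half of the children lie within a single cell of level $\ell$, namely those with $j\in\{0,1,4,5,8,9\}$.

Starting from $a_0B$, this gives a tree whose levels are ordered lexicographically. For a node $Q$, let $\beta_Q$ be its bump, and let $f_Q$ be the sum of the earlier bumps of the same level. Put $c_Q=(f_Q+\beta_Q/2)''$, which is constant on each cell of that level. If $Q'$ is a child of a node $Q$ of level $\ell$, then $f_{Q'}=f_Q$ outside the support of $\beta_Q$, and almost everywhere
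$$
|f_{Q'}''-c_Q|\le129a_\ell,\qquad|c_{Q'}-c_Q|\le129a_\ell. \tag{11}
$$
Indeed, the absolute second derivatives of the children sum to at most $128a_\ell$, and $|\beta_Q''/2|\le a_\ell$.

**Step 3: Curvature along a random branch.** Choose a branch $Q_0,Q_1,\dots$ by selecting children uniformly. Each node of level $\ell$ is visited with probability $\sigma_\ell=64^{-\ell}a_\ell/a_0$. Define
$$
\kappa(Q)=\frac{\int\beta_Qc_Q}{\int\beta_Q}=-\frac{\int\big[(f_Q'+\beta_Q')^2-f_Q'^2\big]}{2\int\beta_Q},
$$
where the equality is integration by parts. The last numerator telescopes over the children of $Q$, and the children have equal integrals. Thus $\kappa_\ell=\kappa(Q_\ell)$ is a martingale.

Let $D_\ell$ be the difference between the largest and smallest values of $c_{Q_\ell}$ on the three cells of its bump. By (11),
$$|\kappa_{\ell+1}-\kappa_\ell|\le D_\ell+129a_\ell,\qquad D_{\ell+1}\le\chi_\ell D_\ell+258a_\ell,$$
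where $\chi_\ell$ indicates that the child meets two cells of level $\ell$. Given $Q_\ell$, this event has probability $1/2$. Therefore
$$\|D_{\ell+1}\|_{L^2}\le2^{-1/2}\|D_\ell\|_{L^2}+258a_\ell.$$
Since $(a_\ell)$ is square summable, $\sum\mathbb ED_\ell^2<\infty$. It follows that the martingale is bounded in $L^2$. By Doob's inequality and $\sup D_\ell^2\le\sum D_\ell^2$, the variable
$$Y=\sup_\ell\big(|\kappa_\ell|+D_\ell+129a_\ell\big)$$
is finite almost surely.

On the support of $\beta_{Q_\ell}$, (11) gives $|f_{Q_{\ell+1}}''|\le Y$. Elsewhere, $f_{Q_{\ell+1}}=f_{Q_\ell}$. Induction from $f_{Q_0}=0$ shows that $\|f_{Q_\ell}''\|_\infty\le Y$ for every $\ell$. Fix $\Lambda$ with $\Pr(Y\le\Lambda)\ge1/2$.

**Step 4: Assigning reports.** Give each node $Q$ of level $\ell$ an interval of length
$$\Pr(Q_\ell=Q\mid Y\le\Lambda)\le2\sigma_\ell.$$
Lay these intervals out in order to partition $[0,1]$, taking them half-open except for the last nonempty one. The partitions are nested, so each $t\in[0,1]$ determines a branch $Q_\ell(t)$. Every node on it has positive conditional probability, and so $\|f_{Q_\ell(t)}''\|_\infty\le\Lambda$.

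The functions $f_{Q_\ell(t)}$ increase uniformly to a limit $f_t$, with
$$f_{Q_\ell(t)}\le f_t\le f_{Q_\ell(t)}+\beta_{Q_\ell(t)}.$$
The limit is supported on $[0,3]$ and has a $\Lambda$-Lipschitz derivative on $\mathbb R$.

If $t-s>4\sigma_\ell$, some node $Q$ of level $\ell$ lies strictly between $Q_\ell(s)$ and $Q_\ell(t)$. Then $f_t-f_s\ge\beta_Q$. As $\sigma_\ell\to0$, this shows that $f_t$ is nondecreasing in $t$. It also shows that
$$\max_x(f_t-f_s)\ge\tfrac34a_\ell16^{-\ell}\qquad\text{whenever }t-s>4\sigma_\ell. \tag{12}$$

**Step 5: The margin.** Apply Lemma 1 with $k=2$ to $U(x,t)=f_t(3x)/(18\Lambda)$. Given $\delta=|p-q|>0$, take the least $\ell$ with $8\sigma_\ell<\delta$. Then $\ell\ge1$ and
$$\delta\le8\sigma_{\ell-1}\le\min\{1024\sigma_\ell,\ 64^{2-\ell}\}.$$
In particular, $a_\ell\ge b_\ell\ge\theta(\delta)^3$. By (5) and (12),
$$
\Delta_2(p,q)\ge\frac{\delta\,a_\ell16^{-\ell}}{48\Lambda}=\frac{\delta\,a_\ell^{1/3}(a_0\sigma_\ell)^{2/3}}{48\Lambda}\ge\frac{(a_0/1024)^{2/3}}{48\Lambda}\,\delta^{5/3}\theta(\delta).\qquad∎
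$$

### Proof of Theorem 3

Each upper bound reduces to (2).

1. For a single ticket, $L_x^k$ is the loss in winning probability times a coefficient in $[0,1]$. The margin of a mixture is thus at most the loss under its average winning probability, which is a proper rule with values in $[0,1]$.
2. We have $L_x^2=\int_0^xL_y^1\,dy$ with a nonnegative integrand. So $\Delta_2$ is the loss under the single rule $S_1^2$.
3. Between consecutive payoffs, $L_x^1$ is constant and $L_x^2$ is affine in $x$. The supremum is attained at one of the lowest $K-1$ payoffs if $k=1$, and at one of the highest $K-1$ if $k=2$. It is at most $K-1$ times the loss under the average of the corresponding rules.

For the construction, choose $N\ge0$ with $2^{N+1}\le K<2^{N+2}$. Take $U$ from the proof of Theorem 1 at the multiples of $4^{-N}$, and interpolate linearly in $t$. Apply Lemma 1, and round payoffs up to multiples of $2^{-N-1}$. At most $K$ payoffs have positive probability. Each tail probability now equals the original one at a grid point, so incentive compatibility is preserved. The midpoints of all flips of level at most $N$ are grid points.

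Let $\delta=|p-q|>0$. If $\delta\ge4^{1-N}$, the proof of Theorem 1 uses a flip of level at most $N$ and still gives $\delta^{3/2}/16$. Otherwise, the interval between $q$ and $(p+q)/2$ overlaps some interpolation interval in length at least $\delta/6$. At the midpoint of the corresponding flip, $U$ rises at rate $2^{N-1}$. By (5), $\Delta_1(p,q)\ge2^N\delta^2/24\ge K\delta^2/96$. ∎

### Proof of Theorem 4

Each loss $L_x^k$ under $\Psi$ is one third of that under $\Phi$, so $\Psi$ is incentive compatible. Write $A_x=A_x^k$ and $H_p=G^\Psi_{p,p}$. Let $e_x\le1$ be the value of $A_x$ at the sure payoff $1$. It equals $1$ for some $x$.

The rule $S_x^k$ of $\Phi$ takes values in $[0,e_x]$, so by (1) its truthful expected score is $e_x$-Lipschitz. The added bet contributes $\frac23pe_x$ to $A_x(H_p)$. Hence, for $r\ge p$,
$$\tfrac13e_x(r-p)\le A_x(H_r)-A_x(H_p)\le r-p. \tag{13}$$
Define
$$D(H,G)=\sup_x\big(A_x(H)-A_x(G)\big)^+,\qquad V_0(G)=\sup_{r\in[0,1]}\Big[\frac r6-D(H_r,G)\Big].$$
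The functional $V_0$ is normalized and weakly monotone, and $V_0(H_p)\ge p/6$.

Let $G=G^\Psi_{p,q}$ and $m=D(H_p,G)=\Delta_k(p,q)/3$. We use (13) and the dominance of $H_p$ over $G$. For $r\ge p$,
$$D(H_r,G)\ge\max\{m,(r-p)/3\}\ge (m+r-p)/6.$$
For $r<p$,
$$D(H_r,G)\ge(m+r-p)^+\ge(m+r-p)/6.$$
Thus $V_0(G)\le(p-m)/6$, and $V_0(H_p)-V_0(G)\ge\Delta_k(p,q)/18$.

Finally, put $V(G)=\frac12V_0(G)+\frac12\int_0^1A_x(G)\,dx$. The integral is normalized and, by right continuity in $x$, strictly monotone of order $k$. So $V$ has the required properties. ∎
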